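# Mean-Variance Equilibria for Log Returns under Portfolio Constraints: Existence, Uniqueness, and Multiplicity

Claude

*Autonomous unpublished manuscript*

We study how many time-consistent policies the log-return mean-variance model of Dai, Jin, Kou, and Xu admits. The market is Brownian, with any number of stocks and factors and with convex portfolio constraints. Suppose that the time integrals of the absolute interest rate and the squared Sharpe ratio are square integrable, and that some feasible terminal wealth has a finite negative moment of an explicit order. Then one equilibrium has the greatest expected log return at all dates. If the constraint set is a bounded set plus a cone, and further moment conditions hold, it is the only equilibrium whose expected log return stays above a CRRA certainty equivalent. The moment condition on the Sharpe ratio is Carleman's, and no faster growth of moments can be allowed. In the Heston and Gaussian mean return models, with a fixed polyhedral constraint that permits holding only the bond, the equilibrium is unique among all admissible strategies if and only if the polyhedron is bounded.

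*Key words:* time inconsistency, portfolio constraints, stochastic volatility, quadratic BSDEs, uniqueness of equilibria

---

## 1. Introduction

A mean-variance investor who cannot commit to a plan looks for a policy that none of her future selves wishes to change. Basak and Chabakauri [3] find such a policy for terminal wealth. Dai, Jin, Kou, and Xu [10], hereafter DJKX, do so for log returns (the log-MV criterion). Their main theorem, Theorem 3 in [10], constructs an equilibrium in a one-stock, one-factor incomplete market from a quadratic backward stochastic differential equation (BSDE), under an exponential moment condition. Their Propositions 3 and 4 add portfolio constraints and several stocks.

This leaves open whether there are other equilibria. DJKX describe the solution of the BSDE as unique, and for the constrained case they refer to Briand and Hu [5], which is an existence result. The question is delicate. A no-short-sale constraint already makes the generator of the BSDE neither convex nor concave, and the Sharpe ratio is unbounded in the leading models. In fact, uniqueness among square-integrable solutions fails even with constant market parameters.

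We obtain four results.

(1) Equilibria correspond one-to-one to square-integrable solutions of the BSDE. In the one-factor market of DJKX with nonzero correlation, this yields all equilibria adapted to the factor, and shows that their exponential moment condition is necessary for one to exist; see Sections 2 and 3.

(2) With any number of factors and any closed convex constraints, there is an equilibrium with the greatest expected log return. This requires a second moment and one feasible wealth with a finite negative moment, but no exponential moment of the Sharpe ratio; see Theorem 3(i).

(3) Our main result is uniqueness under constraints that are a bounded set plus a cone, a class that contains all polyhedra. Under the moment conditions of Assumption B, exactly one equilibrium stays above a natural floor. Under the same conditions, bounded constraints admit no other equilibrium, whereas an unbounded direction produces a continuum of them; see Theorem 3(ii)–(iv).

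(4) The growth condition that Assumption B places on the moments of the cumulative squared Sharpe ratio is sharp; see Proposition 1.

### 1.1. Literature Review: Dynamic Mean-Variance Analysis

Equilibrium policies in continuous time are treated in general by Björk, Khapko, and Murgoci [4]. Hu, Jin, and Zhou [16] prove uniqueness for linear-quadratic problems by deriving a necessary condition, and we take the same first step.

For log returns, Zhang et al. [21] give a sufficient condition for open-loop equilibria, Han and Wong [15] treat rough volatility, and Dai, Dong, and Jia [9] study reinforcement learning. Cao et al. [8] derive a necessary BSDE condition for a utility-variance criterion with bounded coefficients. They obtain existence for zero correlation or bounded strategies. We know of no earlier uniqueness theorem for constrained log-MV equilibria with an unbounded Sharpe ratio. Table 1 compares our results with those of DJKX.

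**Table 1 A comparison with DJKX**

| | DJKX | This paper |
|---|---|---|
| Coefficients | Markovian | Progressively measurable |
| BSDE condition | Sufficient | Necessary and sufficient |
| Existence with constraints or several factors | Exponential moment conditions | Assumption A |
| Uniqueness of the equilibrium | Not proved | Above a floor (Assumptions A and B); outright if constraints are also bounded |
| Other equilibria | Not studied | A continuum if constraints have an unbounded direction (Assumption A) |

### 1.2. Literature Review: Quadratic BSDEs

For convex generators with unbounded data, uniqueness is proved under exponential moments by Briand and Hu [6] and Delbaen, Hu, and Richou [11]. The integrability is relaxed in [12] for strongly convex generators. Fan, Hu, and Tang [13] and Wang, Zhang, and Fan [20] allow Lipschitz or uniformly continuous perturbations of convex generators, again under exponential moments. Briand and Richou [7] replace convexity by regular dependence on a forward diffusion.

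Our generator falls outside these results. It is flat in the unhedgeable directions, and its departure from concavity scales with the unbounded Sharpe ratio. The new ingredient is Lemma 3, which extracts a substitute for a supergradient from the geometry of the constraint set.

Several other ingredients are borrowed.

- The verification computation is that of DJKX.
- The existence proof combines the approximation of Lepeltier and San Martín [18], the convergence argument of Kobylanski [17], and the localization of [5].
- The entropy bound on a change of measure follows [11]. We use it with a weak-tail criterion of the kind introduced by Azéma, Gundy, and Yor [2].
- Multiple square-integrable solutions of quadratic BSDEs appear in Ankirchner, Imkeller, and Popier [1] and Frei, Mocha, and Westray [14]. In utility maximization only one solution describes the optimum. Here each solution is an equilibrium.

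Section 2 sets up the problem, Section 3 treats one factor, and Section 4 contains the general theorem and its applications. Section 5 concludes. All proofs are in the Supplement.

## 2. Log Mean-Variance Criterion

### 2.1. Problem Setting

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. All processes are progressively measurable. We write $\mathbb H^2$ for the processes with $\mathbb E\int_0^T|Z_t|^2dt<\infty$, and $\mathbb S^2$ for the continuous processes with $\mathbb E\sup_t|Y_t|^2<\infty$.

A bond pays interest at rate $r_t$. There are $N\le d$ stocks with drift vector $\mu_t$ and an $N\times d$ volatility matrix $\sigma_t$, of rank $N$ for almost every $(t,\omega)$. Put
$$\theta_t=\sigma_t^\top(\sigma_t\sigma_t^\top)^{-1}(\mu_t-r_t\mathbf 1),\qquad \Theta=\int_0^T(|r_t|+|\theta_t|^2)\,dt .$$
We assume throughout that $\mathbb E\Theta<\infty$.

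The vector $\pi_t$ of wealth fractions must lie in a nonempty closed convex set $\Pi_t$. We identify a strategy with its exposure $p_t=\sigma_t^\top\pi_t\in C_t:=\sigma_t^\top\Pi_t$. Let $\mathrm{Pr}_t$ be the projection onto $C_t$. We assume that $\mathrm{Pr}_t(x)$ is progressively measurable for each $x$, and that $\mathrm{Pr}_t(0)\in\mathbb H^2$.

With unit initial wealth, the log wealth $R^p=\ln W^p$ satisfies
$$dR^p_t=a_t(p_t)\,dt+p_t\cdot dB_t,\qquad a_t(p)=r_t+\tfrac12|\theta_t|^2-\tfrac12|\theta_t-p|^2. \tag{1}$$
A strategy is *admissible* if $p\in\mathbb H^2$ and $R_T^p\in L^2$. For a constant $\gamma>0$, the reward at time $t$ is
$$J_t(p)=\mathbb E_t[R^p_T]-\frac\gamma2\mathrm{Var}_t[R^p_T].$$

A *deviation* from an admissible $p$ is a strategy $p'\in\mathbb H^2$ with $\int_0^T|a_t(p'_t)-a_t(p_t)|dt\in L^2$. Let $p^{t,h}$ equal $p'$ on $[t,t+h)$ and $p$ elsewhere. This strategy is admissible.

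If $\Theta\in L^2$, then (1) shows that $p$ is admissible exactly when $\int_0^T|p_t|^2dt\in L^2$. In that case $R^p\in\mathbb S^2$, and every admissible strategy is a deviation from $p$.

**DEFINITION 1.** An admissible $p$ is an *equilibrium* if, for every deviation and almost every $t$,
$$h^{-1}\big(J_t(p^{t,h})-J_t(p)\big)^+\to0\quad\text{in probability as }h\downarrow0 .$$

This is the open-loop version of the definition in DJKX. For policies that do not depend on wealth, such as theirs, fixing the future fractions is the same as fixing the future feedback rule. We require the condition for almost every $t$ because the coefficients are only measurable. If $\Pi$ is fixed and constant portfolios are deviations, it suffices to test against constant portfolios; see (A.1).

### 2.2. Connection between Equilibria and BSDE Solutions

Define
$$k=\frac{\gamma}{1+\gamma},\qquad \kappa=\frac{k^2}{1-k^2}=\frac{\gamma^2}{1+2\gamma},\qquad \varphi(t,z)=\mathrm{Pr}_t\big((1-k)\theta_t-kz\big),$$
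and $g(t,z)=a_t(\varphi(t,z))$. Consider the BSDE
$$dY_t=-g(t,Z_t)\,dt+Z_t\cdot dB_t,\qquad Y_T=0. \tag{2}$$

**THEOREM 1.** *The formula $p_t=\varphi(t,Z_t)$ gives a one-to-one correspondence between equilibria and solutions of (2) with $Z\in\mathbb H^2$. Moreover, $Y_t=\mathbb E_t[R^p_T-R^p_t]$.*

We call $Y$ the *expected log return* of the equilibrium.

For one stock with $\theta_t>0$ and $\pi_t\ge0$, we have $g=r_t+\theta_tu^+-\frac12(u^+)^2$, where $u$ is affine in $z$. This function has a convex kink at $u=0$ and is strictly concave for $u>0$. Uniqueness under constraints therefore cannot rest on concavity.

## 3. Portfolio Choices for a One-Factor Market

Consider the market of Theorem 3 in DJKX. There is one stock and no constraint. The stock's Brownian motion has constant correlation $\rho\ne0$ with a Brownian motion $B^X$, and the coefficients are adapted to the filtration $\mathbb F^X$ of $B^X$. In this section $\theta$ and $p=\sigma\pi$ are scalars. Put
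$$\lambda=k^2\rho^2,\qquad A_t=\int_0^t\Big(r_s+\frac{\theta_s^2}2\Big)ds+\frac1\rho\int_0^t\theta_s\,dB^X_s,\qquad G=e^{-\lambda A_T}.$$
The exponential moment condition of DJKX is $\mathbb EG<\infty$.

**THEOREM 2.** *(i) An $\mathbb F^X$-adapted equilibrium exists if and only if $\mathbb EG<\infty$. In that case such equilibria correspond one-to-one to nonnegative $\mathbb F^X$-local martingales $\mathcal B$ with $\mathcal B_T=0$. Writing $M_t=\mathbb E_tG+\mathcal B_t$ and $dM_t=M_t\nu_tdB^X_t$, the correspondence is*
$$Y_t=-A_t-\frac1\lambda\ln M_t,\qquad p_t=\theta_t+\frac{\nu_t}{k\rho}. \tag{3}$$

*(ii) If $r$ is bounded below, then $\mathbb EG<\infty$, and $\mathcal B=0$ gives the only $\mathbb F^X$-adapted equilibrium whose expected log return is bounded below by a constant.*

*(iii) Suppose that the market is complete ($d=1$, $\rho=1$) and $\Theta\in L^2$. Then an equilibrium exists if and only if $\mathbb E[(W^p_T)^{-\kappa}]<\infty$ for some admissible $p$.*

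The policy of DJKX is the case $\mathcal B=0$. Other choices are available even with constant market parameters. Take $X=B^X$ and, for $c>0$,
$$\mathcal B_t=\frac{c}{\sqrt{T-t}}\exp\Big(-\frac{X_t^2}{2(T-t)}\Big),\quad t<T,\qquad \mathcal B_T=0. \tag{4}$$
Then (3) is a smooth feedback policy on $[0,T)\times\mathbb R$. It satisfies the equilibrium condition at every $(t,x)$, as DJKX require. The investor holds a hedging position against a signal that is irrelevant to investment opportunities, because her future selves will react to that signal. Any uniqueness theorem for unbounded constraint sets must exclude such equilibria.

## 4. Portfolio Choices for Incomplete Markets with Constraints

### 4.1. A General Theorem

We return to the general market of Section 2. A *benchmark* is an admissible strategy $p^0$ whose wealth satisfies $\mathbb E[(W^0_T)^{-\kappa}]<\infty$.

**Assumption A:** $\Theta\in L^2$, and a benchmark exists.

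If $r$ is bounded below and $0\in\Pi_t$, the bond is a benchmark. By Theorem 2(iii), the existence of a benchmark is necessary in a complete one-stock market without constraints.

An equilibrium is *tame* relative to $p^0$ if
$$Y_t\ \ge\ -\frac1\kappa\ln\mathbb E_t\big[(W^0_T/W^0_t)^{-\kappa}\big]\qquad\text{for all }t. \tag{5}$$
The right side is the log certainty equivalent of the benchmark for a CRRA investor with relative risk aversion $1+\kappa$.

Suppose that the benchmark is the bond. If $r$ is deterministic, (5) says that the investor never expects a lower log return than the bond offers. If $r$ is bounded below, (5) is equivalent to $Y$ being bounded below by a constant; see Lemma 1.

**Assumption B:** For some benchmark $p^0$, the following hold.

(B1) $\mathbb E[(W_T^0)^{-\kappa'}]<\infty$ for some $\kappa'>\kappa$.

(B2) $C_t-p^0_t=D_t+\mathcal K_t$, where $\mathcal K_t$ is a convex cone containing $0$, and $|x|\le K_t$ for all $x\in D_t$. For some $\epsilon>0$,
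$$\int_0^T\mathbb E\,e^{\epsilon\ell_t}\,dt<\infty,\qquad \text{where }\ell_t=K_t\big(K_t+|\theta_t-p_t^0|\big).$$

(B3) $\sum_{n\ge1}1/\|\Theta\|_{L^n}=\infty$.

With the bond as benchmark, (B2) holds automatically for cone constraints, since we may take $K=0$. This covers the unconstrained and no-short-sale cases. Condition (B3) is Carleman's condition. It holds if $\Theta$ has an exponential moment of any positive order, and more generally if $\|\Theta\|_{L^n}=O(n\ln n)$.

**THEOREM 3.** *Suppose that Assumption A holds.*

*(i) There is an equilibrium $\hat p$ whose expected log return $\hat Y$ dominates that of every other equilibrium at all times. It is tame relative to every benchmark.*

*(ii) Under Assumption B, $\hat p$ is the only equilibrium that is tame relative to $p^0$.*

*(iii) Under Assumption B with $\mathcal K_t=\{0\}$, $\hat p$ is the only equilibrium.*

*(iv) Suppose that there is a process of unit vectors $\eta_t$ with $C_t+\mathbb R_+\eta_t\subset C_t$. Then the initial expected log returns of the equilibria fill the whole interval $(-\infty,\hat Y_0]$.*

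Part (i) extends the policy of DJKX to markets in which the exponential transform behind (3) is unavailable. The proof obtains $\hat Y$ as a decreasing limit of solutions of Lipschitz BSDEs.

Part (ii) identifies this policy by an economic requirement. Parts (iii) and (iv) show when the requirement is needed. Bounded positions enforce it automatically. An unbounded direction lets future selves sustain arbitrarily poor expected returns.

### 4.2. Sharpness of the Moment Condition

Theorem 2(ii) needs no analogue of (B3). With a second source of factor risk, (B3) cannot be replaced by any weaker bound on the growth of moments.

**PROPOSITION 1.** *Let $(m_n)$ be positive and nondecreasing with $\sum_n1/m_n<\infty$. There is a market with one stock, $d=2$, $r=0$, and no constraints, in which $\|\Theta\|_{L^n}\le m_n$ for all $n$, and in which a continuum of equilibria satisfy $Y\ge0$.*

In this market Assumption A, (B1), and (B2) hold with the bond as benchmark, and all the equilibria in the proposition are tame.

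### 4.3. Applications to Two Cases

**PROPOSITION 2.** *Let $\Pi$ be a fixed polyhedron containing $0$, let $r$ be bounded, and suppose that*
$$\sup_{t\le T}\mathbb E\exp\big(\epsilon(|\theta_t|^2+\|\sigma_t\|^2)\big)<\infty\quad\text{for some }\epsilon>0. \tag{6}$$
*Then exactly one equilibrium has an expected log return bounded below by a constant. If $\Pi$ is bounded, there is no other equilibrium. If $\Pi$ is unbounded, there is a continuum of others.*

There is no restriction on the horizon, on $\gamma$, or on the correlations.

**4.3.1. Stochastic Volatility.** Condition (6) holds if $|\theta_t|^2+\|\sigma_t\|^2$ is bounded by an affine function of finitely many square-root processes. This includes Heston's model, where $\sigma_t=\sqrt{X_t}$ and $\theta_t=\delta\sqrt{X_t}$, and its multi-factor versions. Forbidding both short sales and borrowing therefore gives a unique equilibrium. Forbidding short sales alone does not.

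Theorem 3 also covers the example in Figure 7 of DJKX, where $\delta=1$, $\gamma=2.5$, and $\pi_t\ge0.4$. Take $\pi^0\equiv0.4$, so that $C_t-p_t^0$ is a cone. Then $(W^0_T)^{-2}$ is bounded by a stochastic exponential, and $\kappa=25/24<2$. The example has exactly one tame equilibrium.

**4.3.2. Time-Varying Gaussian Mean Return.** Condition (6) also holds if $\sigma$ is bounded and $\theta$ grows at most linearly in a vector Ornstein–Uhlenbeck process. This includes the Gaussian mean return models of DJKX with one or several factors.

## 5. Conclusion

Under Assumption A the constrained log-MV problem has an equilibrium with the greatest expected log return. Under Assumption B as well, it is the only tame equilibrium, and it is the only equilibrium of any kind when positions are bounded. An unbounded direction in the constraint set always produces further equilibria.

We do not claim that $\hat p$ maximizes $J_0$ among all equilibria. We also leave open uniqueness for convex constraints outside (B2), and markets with jumps.

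---

# Supplement

## A. Proofs of Theorems and Propositions

We write $\mathcal E$ for the stochastic exponential, and omit time arguments where no confusion can arise.

### A.1. Proof of Theorem 1

Let $p$ be admissible and put $Y_t=\mathbb E_t[R_T^p]-R_t^p$. By martingale representation, there is $Z\in\mathbb H^2$ with
$$d(R^p+Y)=(p+Z)\cdot dB,\qquad\text{that is,}\qquad dY=-a(p)\,dt+Z\cdot dB .$$
Define $F_t(x)=a_t(x)-\frac\gamma2|x+Z_t|^2$. Completing the square shows that $\varphi(t,Z_t)$ is the unique maximizer of $F_t$ over $C_t$. We claim that, for every deviation $p'$ and almost every $t$,
$$h^{-1}\big(J_t(p^{t,h})-J_t(p)\big)\to F_t(p'_t)-F_t(p_t)\quad\text{in }L^1. \tag{A.1}$$

Put
$$D=\int_t^{t+h}(a(p')-a(p))\,ds,\qquad I=\int_t^{t+h}(p'+Z)\cdot dB .$$
The change in $R_T$ is $\mathcal F_{t+h}$-measurable, so the conditional variance after $t+h$ is unchanged. Hence
$$J_t(p^{t,h})-J_t(p)=\mathbb E_t\int_t^{t+h}\big(F_s(p'_s)-F_s(p_s)\big)ds-\gamma\,\mathrm{Cov}_t(D,I)-\frac\gamma2\mathrm{Var}_t(D).$$
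Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions handles the first term. It also gives $\mathbb EI^2=O(h)$ for almost every $t$. It remains to show that $\mathbb ED^2=o(h)$.

Let $\Lambda_s=\int_0^s|a(p')-a(p)|du$. For $h\le1/j$,
$$\mathbb ED^2\le2\int_t^{t+h}\psi_j(s)\,ds,\qquad \psi_j(s)=\mathbb E\big[(\Lambda_s-\Lambda_{(s-1/j)^+})\dot\Lambda_s\big].$$
Each $\psi_j$ is integrable because $\Lambda_T\in L^2$, and $\psi_j\downarrow0$ almost everywhere by dominated convergence. So $\limsup_{h\downarrow0} h^{-1}\mathbb ED^2\le2\inf_j\psi_j(t)=0$ for almost every $t$. This proves (A.1).

Suppose that $p$ is an equilibrium. Let $p'=\varphi(\cdot,Z)$ on the set $\{|\varphi(\cdot,Z)|+|p|+|\theta|\le j\}$, and $p'=p$ elsewhere. This is a deviation, and (A.1) forces $p=\varphi(\cdot,Z)$ on that set. Letting $j\to\infty$, we see that $(Y,Z)$ solves (2).

Conversely, let $(Y,Z)$ solve (2) with $Z\in\mathbb H^2$, and put $p=\varphi(\cdot,Z)$. Then $|p|\le|\mathrm{Pr}(0)|+|\theta|+|Z|$, so $p\in\mathbb H^2$. Also $R^p+Y=Y_0+\int(p+Z)\cdot dB$. Thus $p$ is admissible and $Y_t=\mathbb E_t[R^p_T-R^p_t]$. By (A.1), $p$ is an equilibrium. Since $p$ determines $Y$, and hence $Z$, the correspondence is one-to-one. $\square$

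### A.2. Proof of Theorem 2

(i) For an $\mathbb F^X$-adapted equilibrium, $Y_t=\mathbb E_t\int_t^Ta(p)ds$ is $\mathbb F^X$-adapted. Its martingale part is therefore $\int Z\,dB^X$ with $Z$ scalar, and
$$p=\theta-k(\theta+\rho Z),\qquad g=r+\tfrac12\theta^2-\tfrac\lambda2(Z+\theta/\rho)^2 .$$
By Itô's formula, (2) holds if and only if $M=e^{-\lambda(Y+A)}$ is a local martingale with $M_T=G$. In that case $\nu=-\lambda(Z+\theta/\rho)$, which gives (3). A positive local martingale is a supermartingale, so $\mathbb EG<\infty$ and $\mathcal B_t=M_t-\mathbb E_tG\ge0$.

Conversely, given $\mathcal B$, define $Y$ by (3). For every stopping time $\tau$, Jensen's inequality gives $\ln M_\tau\ge-\lambda\mathbb E_\tau A_T$. Localizing, we obtain
$$\tfrac12\mathbb E\int_0^T\nu^2dt\le\ln M_0+\lambda\mathbb EA_T<\infty .$$
Thus $Z\in\mathbb H^2$, and Theorem 1 applies.

(ii) We have
$$e^{-\lambda A_t/k^2}=\mathcal E\Big(-\rho\int\theta\,dB^X\Big)_t\exp\Big(-\rho^2\int_0^tr\,ds\Big).$$
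Since $r$ is bounded below and $k<1$, Jensen's inequality bounds $\mathbb E_te^{-\lambda(A_T-A_t)}$ by a constant. Hence $\mathbb EG<\infty$, and $Y$ is bounded below when $\mathcal B=0$.

If any equilibrium in (i) has $Y$ bounded below, the same identity shows that $M_\tau$ is bounded in $L^{1/k^2}$ over all stopping times $\tau$. Then $M$ is a martingale, so $\mathcal B=0$.

(iii) All strategies are now $\mathbb F^X$-adapted. For admissible $p$ we have $e^{R^p-A}=\mathcal E(\int(p-\theta)dB)$, and
$$G=\big(e^{R^p_T-A_T}\big)^{k^2}\big(e^{-\kappa R^p_T}\big)^{1-k^2}.$$
Hölder's inequality gives $\mathbb EG\le(\mathbb Ee^{-\kappa R_T^p})^{1-k^2}$.

Conversely, let $\mathbb EG<\infty$. Take $M_t=\mathbb E_tG$ and $p^0=\theta+\nu\in\mathbb H^2$. Then $R^{p^0}_T=(1-k^2)A_T-\ln M_0\in L^2$, and $\exp(-\kappa R^{p^0}_T)=M_0^\kappa G$ is integrable. $\square$

*The example (4).* The process in (4) is a martingale on $[0,T)$, and it tends to zero at $T$ because $X_T\neq0$ almost surely. It is thus a nonnegative local martingale on $[0,T]$. Both $\mathbb E_tG$ and $\mathcal B_t$ are smooth functions of $(t,X_t)$, and $\nu_t$ is a convex combination of $-k^2\rho\theta$ and $-X_t/(T-t)$.

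So $p$ and $Z$ are smooth and grow at most linearly in $X_t$, locally uniformly in $t<T$. The argument for (i) gives admissibility from every starting point $(t,x)$. For a constant deviation, $\mathbb ED^2=O(h^2)$ in Section A.1 and the integrands are continuous in $L^1$. Hence (A.1) holds at every $(t,x)$.

### A.3. Preliminaries for Theorem 3

Fix a benchmark $p^0$ with log wealth $R^0$. We measure everything relative to it:
$$\bar\theta=\theta-p^0,\quad \bar C=C-p^0,\quad \xi=R_T^0,\quad U=Y+R^0,\quad V=Z+p^0 .$$
Note that $0\in\bar C$. Let $x(v)$ be the projection of $u(v)=(1-k)\bar\theta-kv$ onto $\bar C$, and put
$$f(v)=\bar\theta\cdot x(v)-\tfrac12|x(v)|^2 .$$
Since $\varphi(t,Z)=p^0+x(V)$, equation (2) becomes
$$dU=-f(V)\,dt+V\cdot dB,\qquad U_T=\xi. \tag{A.2}$$
Equilibria correspond to solutions with $V\in\mathbb H^2$. Under Assumption A these solutions have $U\in\mathbb S^2$.

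Condition (5) reads $U\ge L$, where
$$L_t=-\kappa^{-1}\ln\mathbb E_te^{-\kappa\xi}.$$
We have $L_t\le\mathbb E_t\xi$, and $\sup_t(-L_t)$ has an exponential tail by Doob's inequality. Hence $L\in\mathbb S^2$. Itô's formula gives $dL=\frac\kappa2|\zeta|^2dt+\zeta\cdot dB$ for some $\zeta$. Finally, put $\alpha=\frac12|\bar\theta|^2$, so that $\int_0^T\alpha\,dt\in L^2$.

**LEMMA 1.** *(a) For all $v$, $-\frac\kappa2|v|^2\le f(v)\le\alpha$.*

*(b) Let $U$ solve (A.2). If $e^{-\kappa U}$ is of class (D) on $[s,t]$ and $U_t\ge L_t$, then $U\ge L$ on $[s,t]$.*

**Proof.** The upper bound in (a) is immediate. Since $0\in\bar C$, we have $(u-x)\cdot x\ge0$, that is, $(1-k)\bar\theta\cdot x\ge|x|^2+kv\cdot x$. Therefore
$$f(v)\ge\frac{1+k}{2(1-k)}|x|^2+\frac k{1-k}v\cdot x\ge-\frac\kappa2|v|^2 .$$
By (a), $e^{-\kappa U}$ is a local submartingale. If it is of class (D), it is a submartingale, and it lies below the martingale $e^{-\kappa L}$. $\square$

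In particular, let the bond be the benchmark and let $r$ be bounded below. If $Y$ is bounded below, then $e^{-\kappa U}$ is bounded, so the equilibrium is tame. The converse is immediate from (5).

The next lemma records two standard estimates.

**LEMMA 2.** *(a) Let $X=X_0+I+\int z\cdot dB$, with $I$ continuous and nondecreasing, $I_0=0$, and $X\in\mathbb S^2$. Then $\mathbb E\int_0^T|z|^2dt\le16\,\mathbb E\sup_t|X_t|^2$.*

*(b) Let $X\in\mathbb S^2$ satisfy $dX=-F\,dt+z\cdot dB$ and $X_T\le0$, with $F\le n|z|$ for a constant $n$. Then $X\le0$.*

**Proof.** (a) By localization, assume that $I_T$ and $\int_0^T|z|^2dt$ are bounded. Let $m^2=\mathbb E\int_0^T|z|^2dt$ and $c=\|\sup_t|X_t|\|_{L^2}$. Then $\|I_T\|_{L^2}\le2c+m$. Itô's formula for $X^2$ gives $m^2\le c^2+2c(2c+m)$, so $m\le4c$.

(b) Change measure with the bounded kernel $nz/|z|$, taken to be zero where $z=0$. Then $X$ is a local submartingale. Its supremum remains integrable, because the density is in $L^2$. So $X$ is a submartingale with $X_T\le0$. $\square$

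The following lemma replaces concavity. For each pair of points, it gives an affine function that touches $f$ at the first point, dominates $f$ at the second, and has an intercept growing quadratically in its slope.

**LEMMA 3.** *Suppose that $\bar C=D+\mathcal K$ as in (B2), and let $\kappa_1>\kappa$. There is a constant $c_1$, depending only on $\kappa$ and $\kappa_1$, with the following property. For all $v,v'$ there is a vector $q$ with $|q|\le|\bar\theta-x(v)|$ such that*
$$f(v')-f(v)\le q\cdot(v'-v), \tag{A.3}$$
$$f(v)-q\cdot v\ge\frac{|q|^2}{2\kappa_1}-c_1\ell. \tag{A.4}$$
*The vector $q$ is a Borel function of $\bar\theta,v,v',x(v),x(v')$.*

**Proof.** Write $x=x(v)$, $x'=x(v')$, $n=u(v)-x$, and $n'=u(v')-x'$. The vectors $n$ and $n'$ are outward normals to $\bar C$ at $x$ and $x'$. Consider the closed convex cone
$$S=\{b:\ b\cdot n\le0\le b\cdot n'\}.$$
Let $\beta$ be the projection of $\bar\theta-x$ onto $S$, and put
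$$w=\bar\theta-x-\beta,\qquad q=-k\beta .$$
Then $w\cdot\beta=0$, $w\cdot b\le0$ for all $b\in S$, and $|\beta|\le|\bar\theta-x|$.

The point $\beta$ is the nearest feasible one among the projections of $\bar\theta-x$ onto $\mathbb R^d$, $n^\perp$, $n'^\perp$, and $n^\perp\cap n'^\perp$. This gives the measurability.

The two normal inequalities say that $x'-x\in S$. Also $\beta\cdot(n'-n)\ge0$. Therefore
$$f(v')-f(v)\le(\bar\theta-x)\cdot(x'-x)\le\beta\cdot(x'-x)\le\beta\cdot\big(u(v')-u(v)\big)=q\cdot(v'-v),$$
which is (A.3).

Next, $kv=(1-k)\bar\theta-x-n$ and $\beta\cdot n\le0$. Substituting $\bar\theta=x+\beta+w$ and writing $y=x+(1-k)\beta$, we obtain
$$\begin{aligned}
f(v)-q\cdot v&\ge f(v)+\beta\cdot\big((1-k)\bar\theta-x\big)\\
&=\tfrac12|x|^2+(1-k)\beta\cdot x+(1-k)|\beta|^2+w\cdot x\\
&=\tfrac12|y|^2+\frac{|q|^2}{2\kappa}+w\cdot x .
\end{aligned}$$

Decompose $x=x_0+x_1$ with $x_0\in D$ and $x_1\in\mathcal K$. Since $x-x_1\in\bar C$, we have $-x_1\cdot n\le0$. Since $x'+x_1\in\bar C$, we have $x_1\cdot n'\le0$. Thus $-x_1\in S$, and so $w\cdot x_1\ge0$.

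As $w=\bar\theta-y+q$, it follows that
$$w\cdot x\ge w\cdot x_0\ge-K\big(|\bar\theta|+|y|+|q|\big).$$
Young's inequality now gives (A.4) with $c_1=1+\frac12(\kappa^{-1}-\kappa_1^{-1})^{-1}$. $\square$

### A.4. Proof of Theorem 3(i)

Let
$$f_n(v)=\sup_{v'}\{f(v')-n|v-v'|\}.$$
Then $f_n$ is $n$-Lipschitz and $f\le f_{n+1}\le f_n\le\alpha$. Since $f$ is continuous, $f_n\to f$ locally uniformly.

By Pardoux and Peng [19], a BSDE with terminal value in $L^2$ and a uniformly Lipschitz generator vanishing at zero has a unique solution in $\mathbb S^2\times\mathbb H^2$. We have $0\le f_n(0)\le\alpha$, so we can absorb $\int_0^Tf_n(0)dt$ into the terminal value. This yields a solution $(U^n,V^n)\in\mathbb S^2\times\mathbb H^2$ of (A.2) with $f_n$ in place of $f$.

Lemmas 1(a) and 2(b) give
$$L\le U^{n+1}\le U^n,\qquad U\le U^n\ \text{ for every equilibrium }U. \tag{A.5}$$
Let $\hat U=\lim_nU^n$. Lemma 2(a), applied to $U^n+\int_0^\cdot\alpha\,ds$, bounds $V^n$ in $\mathbb H^2$. Passing to a subsequence, we may assume that $V^n\to\hat V$ weakly in $\mathbb H^2$.

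Fix $j>U_0^1-L_0$ and let $\tau_j=\inf\{t:U^1_t-L_t\ge j\}\wedge T$. For $m\ge n$, put $\Delta=U^n-U^m$, which lies in $[0,j]$ up to time $\tau_j$. We have
$$f_n(V^n)-f_m(V^m)\le\alpha+\tfrac{3\kappa}2\big(|V^n-V^m|^2+|V^n-\hat V|^2+|\hat V|^2\big).$$
Let $\psi(y)=e^{6\kappa y}-1-6\kappa y$, so that $\frac12\psi''=3\kappa\psi'+18\kappa^2$. Itô's formula for $\psi(\Delta)$ yields
$$\begin{aligned}
&\mathbb E\int_0^{\tau_j}\big(\tfrac{3\kappa}2\psi'(\Delta)+18\kappa^2\big)|V^n-V^m|^2dt\\
&\qquad\le\mathbb E\psi(\Delta_{\tau_j})+\mathbb E\int_0^{\tau_j}\psi'(\Delta)\big(\alpha+\tfrac{3\kappa}2|V^n-\hat V|^2+\tfrac{3\kappa}2|\hat V|^2\big)dt .
\end{aligned}$$
Let $m\to\infty$. The weights converge boundedly, so weak lower semicontinuity applies on the left and dominated convergence on the right. After cancelling the common term,
$$18\kappa^2\,\mathbb E\int_0^{\tau_j}|V^n-\hat V|^2dt\le\mathbb E\psi(U^n_{\tau_j}-\hat U_{\tau_j})+\mathbb E\int_0^{\tau_j}\psi'(U^n-\hat U)\big(\alpha+\tfrac{3\kappa}2|\hat V|^2\big)dt .$$
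The right side tends to zero as $n\to\infty$.

Hence $V^n\to\hat V$ strongly up to $\tau_j$. Since $|f_n(V^n)|\le\alpha+\frac\kappa2|V^n|^2$, we also have $f_n(V^n)\to f(\hat V)$ in $L^1$ up to $\tau_j$. Thus $(\hat U,\hat V)$ satisfies the dynamics in (A.2) up to $\tau_j$. Almost surely $\tau_j=T$ for large $j$, so $(\hat U,\hat V)$ solves (A.2).

By Theorem 1 this solution defines an equilibrium. By (A.5), it is tame and dominates every other equilibrium. The last property determines it independently of the benchmark, so it is tame relative to all benchmarks. $\square$

### A.5. Proof of Theorem 3(ii)

Let $(U,V)$ be a tame equilibrium and put $\Delta=\hat U-U\ge0$. We show that $\Delta=0$.

*Step 1: A partition.* Choose $\kappa_1\in(\kappa,\kappa')$, and take $c_1$ from Lemma 3. Choose $\Lambda>0$ with
$$\frac1{\kappa_1}>\frac1{\kappa'}+\frac{c_1}\Lambda. \tag{A.6}$$
On any interval $[s,t]$ of length $h\le\epsilon/\Lambda$, Jensen's inequality and (B2) give
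$$\mathbb E\exp\Big(\Lambda\int_s^t\ell_u\,du\Big)\le\frac1h\int_s^t\mathbb Ee^{\epsilon\ell_u}du<\infty. \tag{A.7}$$
Partition $[0,T]$ into such intervals. By backward induction, it suffices to show that $\Delta_t=0$ implies $\Delta=0$ on $[s,t]$.

*Step 2: A measure of finite entropy.* Let $q$ be the process given by Lemma 3 with $v=V$ and $v'=\hat V$. Then $q\in\mathbb H^2$. Put $\Gamma=\mathcal E(\int_s^\cdot q\cdot dB)$.

Let $\tau_j$ be the first time at which $\int_s^\cdot(|q|^2+|V|^2+|f(V)|+\ell)du$ reaches $j$, capped at $t$. Let $\mathbb Q_j$ have density $\Gamma_{\tau_j}$. Its relative entropy is
$$H_j=\mathbb E[\Gamma_{\tau_j}\ln\Gamma_{\tau_j}]=\tfrac12\mathbb E^{\mathbb Q_j}\int_s^{\tau_j}|q|^2du<\infty .$$
Under $\mathbb Q_j$, the drift of $U$ on $[s,\tau_j]$ is $-(f(V)-q\cdot V)$. Also $\mathbb Q_j=\mathbb P$ on $\mathcal F_s$. So (A.4) gives
$$\frac{H_j}{\kappa_1}\le\mathbb EU_s+\mathbb E^{\mathbb Q_j}[-U_{\tau_j}]+c_1\mathbb E^{\mathbb Q_j}\int_s^t\ell\,du .$$

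Recall the entropy inequality: if $\mathbb Q$ has relative entropy $H$ and $c>0$, then
$$\mathbb E^{\mathbb Q}X\le c^{-1}\big(H+\ln\mathbb Ee^{cX}\big). \tag{A.8}$$
Tameness and Jensen's inequality give $\mathbb Ee^{-\kappa'U_{\tau_j}}\le\mathbb Ee^{-\kappa'\xi}$, which is finite by (B1). Apply (A.8) with $c=\kappa'$ to $-U_{\tau_j}$, and with $c=\Lambda$ to $\int_s^t\ell\,du$. By (A.6) and (A.7), we obtain $\sup_jH_j<\infty$.

Hence $(\Gamma_{\tau_j})$ is uniformly integrable, and $\Gamma_t$ is the density of a probability $\mathbb Q\sim\mathbb P$. By Fatou's lemma, $\mathbb Q$ has finite relative entropy. By (A.3), $\Delta$ is a local $\mathbb Q$-submartingale on $[s,t]$.

*Step 3: The tail of $\Delta$.* We have $\hat Y_u\le\mathbb E_u\int_u^T(|r|+|\theta|^2)$. Since $p^0\cdot\theta\le|\theta|^2+\frac14|p^0|^2$, we also have
$$R^0_u\le\int_0^u(|r|+|\theta|^2)+2\ln\mathcal E\Big(\tfrac12\int p^0\cdot dB\Big)_u .$$
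Together with $U\ge L$, these bounds give
$$\Delta_u\le\mathbb E_u\Theta+2\ln\mathcal E\Big(\tfrac12\int p^0\cdot dB\Big)_u+\frac1\kappa\ln\mathbb E_ue^{-\kappa\xi}.$$
Put $\Delta^*=\sup_u\Delta_u$ and $y_n=e\|\Theta\|_{L^n}+(2+1/\kappa)n$. The levels $y_n$ are finite by (B3), and they increase to infinity. Applying a maximal inequality to each of the three terms,
$$\mathbb P(\Delta^*>y_n)\le(2+\mathbb Ee^{-\kappa\xi})\,e^{-n}.$$
So the count $\mathsf n=\sum_n\mathbf 1_{\{\Delta^*>y_n\}}$ satisfies $\mathbb Ee^{\mathsf n/2}<\infty$. By (A.8),
$$\sum_n\mathbb Q(\Delta^*>y_n)=\mathbb E^{\mathbb Q}\mathsf n<\infty .$$

On the other hand, $\sum_n1/y_n=\infty$. To see this, suppose first that $\|\Theta\|_{L^n}\le n$ for infinitely many $n$. For each such $n$, the indices in $(n/2,n]$ contribute at least a fixed positive amount to the sum. Otherwise $y_n=O(\|\Theta\|_{L^n})$, and (B3) applies directly.

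Comparing the two series gives
$$\liminf_{n\to\infty}\ y_n\,\mathbb Q(\Delta^*>y_n)=0. \tag{A.9}$$

*Step 4: Conclusion.* Fix $u\in[s,t]$. On $\{\Delta_u\le y_n\}$, stop $\Delta$ when it first exceeds $y_n$ after time $u$, or at $t$ if that comes first. The stopped process is a bounded $\mathbb Q$-submartingale. Since $\Delta_t=0$,
$$\mathbb E^{\mathbb Q}\big[\Delta_u\mathbf 1_{\{\Delta_u\le y_n\}}\big]\le y_n\,\mathbb Q(\Delta^*>y_n).$$
By (A.9) and monotone convergence, $\Delta_u=0$. Thus $U=\hat U$, and Theorem 1 shows that the two equilibria coincide. $\square$

### A.6. Proof of Theorem 3(iii) and (iv)

(iii) By part (ii), it suffices to show that every equilibrium is tame. Now $|x(v)|\le K$, so $f\ge-\ell$. Partition $[0,T]$ so that (A.7) holds with $\Lambda=\kappa\kappa'/(\kappa'-\kappa)$.

Let $[s,t]$ be an interval of the partition, and suppose that $U_t\ge L_t$. For a stopping time $\tau$ with values in $[s,t]$, we have $U_\tau\ge\mathbb E_\tau[L_t-\int_s^t\ell\,du]$. Hence
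$$e^{-\kappa U_\tau}\le\mathbb E_\tau\exp\Big(-\kappa L_t+\kappa\int_s^t\ell\,du\Big).$$
The variable inside the conditional expectation is integrable, by Hölder's inequality, (B1), and (A.7). So $e^{-\kappa U}$ is of class (D) on $[s,t]$, and Lemma 1(b) gives $U\ge L$ there. Backward induction from $U_T=L_T$ completes the proof.

(iv) No equilibrium has $Y_0>\hat Y_0$. Given $\delta>0$, we construct one with $Y_0=\hat Y_0-\delta$.

Let $(\hat Y,\hat Z)$ be the solution of (2) associated with $\hat p$. For $t<T$, put
$$u=(1-k)\theta-k\hat Z,\qquad s_t=\frac1k\Big(4|\theta_t-\hat p_t|+4|\theta_t-u_t|+\frac1{T-t}\Big),\qquad Z'=\hat Z-s\eta .$$
Let $p'=\varphi(\cdot,Z')=\mathrm{Pr}(u+ks\eta)$. Since $p'+\eta\in C$, we have $(u+ks\eta-p')\cdot\eta\le0$. Therefore $|p'-\theta|\ge\frac34ks$, whereas $|\hat p-\theta|\le\frac14ks$. By (1),
$$g(t,Z'_t)-g(t,\hat Z_t)\le-\tfrac14k^2s_t^2 .$$

On $[0,T)$ define
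$$D_t=\delta+\int_0^t\big(g(v,Z'_v)-g(v,\hat Z_v)\big)dv+\int_0^ts_v\eta_v\cdot dB_v .$$
Let $\tau$ be the first zero of $D$, with $\tau=T$ if there is none. Since $D\ge0$ up to $\tau$, localization gives $\mathbb E\int_0^\tau s^2dt\le4\delta/k^2$. But $\int_0^Ts^2dt=\infty$, so $\tau<T$ almost surely.

Thus $Y_t=\hat Y_t-D_{t\wedge\tau}$ and $Z=\hat Z-s\eta\mathbf 1_{[0,\tau]}$ solve (2), with $Z\in\mathbb H^2$ and $Y_0=\hat Y_0-\delta$. Theorem 1 gives the required equilibrium. $\square$

### A.7. Proof of Proposition 1

*Step 1: Regularizing the sequence.* Put $b_j=\min_{n\le j}m_n(j/n)^2$. This sequence is nondecreasing, and
$$b_j\le m_n\max\{1,(j/n)^2\}\quad\text{for all }j,n. \tag{A.10}$$
Since $(m_n)$ is nondecreasing, $n^2/m_n\le2\sum_{i\le n}i/m_i$. Therefore
$$\sum_j\frac1{b_j}\le2\sum_j\frac1{j^2}\sum_{i\le j}\frac i{m_i}\le4\sum_i\frac1{m_i}<\infty .$$

*Step 2: The market.* Let $\sigma=(1,0)$, so that $B^1$ can be hedged and $B^2$ cannot. Choose times $0=t_1<s_1<t_2<s_2<\cdots$ increasing to $T/2$.

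Let $E_n=\{B^1_{s_n}>B^1_{t_n}\}$. Let $F_n$ be an event of probability $b_n/b_{n+1}$ determined by $B^2_{t_{n+1}}-B^2_{s_n}$. Let $\mathsf n$ be the first $n$ for which $E_n\cap F_n$ fails. Then $\mathbb P(\mathsf n\ge n)\le2^{1-n}$.

For a constant $c>0$, put
$$\Xi=c\,b_{\mathsf n}\mathbf 1_{E_{\mathsf n}^c},\qquad \theta_t=\Big(\sqrt{\frac{4\,\Xi}{k^2(1-k^2)T}}\ \mathbf 1_{\{t>T/2\}},\ 0\Big).$$
Then $\Theta$ is a fixed multiple of $\Xi$. The geometric tail of $\mathsf n$ gives $\|\mathsf n\|_{L^{2n}}=O(n)$. By (A.10),
$$\|b_{\mathsf n}\|_{L^n}\le m_n\big(1+\|\mathsf n\|_{L^{2n}}^2/n^2\big)=O(m_n).$$
We choose $c$ small enough that $\|\Theta\|_{L^n}\le m_n$ for all $n$.

On $(T/2,T]$, equation (2) is solved by $Z=0$ and $Y_t=\frac{1-k^2}2|\theta_T|^2(T-t)$. This gives $k^2Y_{T/2}=\Xi$. On $[0,T/2]$, the pair $(y,z)=(k^2Y,k^2Z)$ must solve
$$dy=\tfrac12(z^1)^2dt+z\cdot dB,\qquad y_{T/2}=\Xi. \tag{A.11}$$

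*Step 3: A continuum of solutions.* On $[0,c]$ define
$$\phi_n(x)=-\frac1{b_n}\ln\Big(\tfrac12e^{-cb_n}+\tfrac12e^{-b_nx}\Big).$$
This function is continuous and strictly increasing, and
$$x\le\phi_n(x)\le\min\{c,\ x+b_n^{-1}\ln2\}.$$
For $\chi\in[0,c]$, the monotone limits $x_n=\lim_{j\to\infty}\phi_n\circ\cdots\circ\phi_j(\chi)$ therefore exist. They satisfy
$$x_n=\phi_n(x_{n+1}),\qquad \chi\le x_n\le\chi+\ln2\sum_{j\ge n}\frac1{b_j}.$$
Thus $x_n\to\chi$. Since each $\phi_n$ is injective, different values of $\chi$ give different values of $x_1$.

Define $y$ as follows.

- On $\{\mathsf n\ge n\}$, for $t\in[t_n,s_n]$, let $y_t=-\ln\mathbb E_t\big[e^{-b_nx_{n+1}}\mathbf 1_{E_n}+e^{-cb_n}\mathbf 1_{E_n^c}\big]$.
- On $\{\mathsf n\ge n\}\cap E_n$, for $t\in[s_n,t_{n+1}]$, let $y_t=b_{n+1}x_{n+1}\,\mathbb P(F_n\mid\mathcal F_t)$.
- After the first failure, let $y_t=\Xi$.

The pieces join continuously, with $y_{t_n}=b_nx_n$ on $\{\mathsf n\ge n\}$. On pieces of the first kind, $e^{-y}$ is a martingale driven by $B^1$ alone. On pieces of the second kind, $y$ is a martingale driven by $B^2$ alone. Almost surely there are finitely many pieces, so $y$ solves (A.11).

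Finally, $0\le y\le cb_{\mathsf n+1}\le cm_1(\mathsf n+1)^2\in L^2$. Lemma 2(a) gives $z\in\mathbb H^2$. By Theorem 1, each $\chi$ yields an equilibrium with $Y\ge0$ and $Y_0=b_1x_1/k^2$. These equilibria are distinct. $\square$

### A.8. Proof of Proposition 2

Take the bond as benchmark. Since $r$ is bounded, (B1) holds, and tameness is equivalent to $Y$ being bounded below by a constant.

By (6) and Jensen's inequality, $\Theta$ has an exponential moment of some positive order. Hence $\|\Theta\|_{L^n}=O(n)$, which gives Assumption A and (B3).

By the Minkowski–Weyl theorem, $\Pi$ is the sum of a polytope and a convex cone. Applying $\sigma_t^\top$ gives the decomposition in (B2), with $K_t$ a constant multiple of $\|\sigma_t\|$. The integrability in (B2) follows from (6). Theorem 3(i) and (ii) now prove the first assertion.

If $\Pi$ is bounded, the cone is $\{0\}$, and Theorem 3(iii) applies. Otherwise the cone contains some $v\ne0$, and Theorem 3(iv) applies with $\eta_t=\sigma_t^\top v/|\sigma_t^\top v|$. $\square$
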